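\documentclass{amsart}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}{Example}[section]
\newtheorem{Remark}{Remark}[section]

\newcommand{\GW}{\mathrm{GW}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\ed}{\mathrm{ed}}
\newcommand{\viol}{\mathrm{viol}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}

\title{Gromov--Wasserstein Distances and a Theorem of Arora, Frieze and Kaplan}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Gromov--Wasserstein distance, optimal transport, graph matching, additive approximation, exponential time hypothesis.}
\subjclass[2020]{Primary 68Q17; Secondary 49Q22, 68T05}

\begin{document}

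\begin{abstract}
We determine the time needed to compute the Gromov--Wasserstein distance of order $p$ between two $n$-point data sets of unit diameter, to within an additive error $\varepsilon$. It is $n^{\Theta(\varepsilon^{-\max(2,p)}\log n)}$, where the lower bound assumes the gap exponential time hypothesis. The ordinary exponential time hypothesis already excludes a polynomial time approximation scheme. The hard data sets are graphs, and it follows that the graph matching algorithm of Arora, Frieze and Kaplan \cite{AFK} is optimal in both $n$ and $\varepsilon$. We further show that quasi-polynomial time is needed even to tell nearly isomorphic graphs from graphs on which every coupling fails for nearly half of all pairs.
\end{abstract}

\maketitle

\section{Introduction}

Many tasks in machine learning call for a comparison of two data sets which do not live in a common space. The Gromov--Wasserstein distance \cite{Mem} makes this comparison by looking for the coupling of the two sets that best preserves their internal distances. It is used to average shapes, to align word embeddings and to match graphs \cite{PCS,AMJ,XLZC}.

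The solvers in common use look for stationary points of a nonconvex problem and give no guarantee on the value they reach, see \cite{Kra}. Exact computation has recently been shown to be NP-hard \cite{BGP,Soh}. With noisy data, however, one would be content to know the distance to within a small fraction $\varepsilon$ of the diameter. For ordinary optimal transport this takes nearly linear time for each fixed $\varepsilon$ \cite{AWR}. Can it be done in polynomial time for the Gromov--Wasserstein distance?

For graphs the question is thirty years old. In 1996, Arora, Frieze and Kaplan \cite{AFK} proved that the best matching of two $n$-vertex graphs can be found, up to $\varepsilon n^2$ pairs, in time $n^{O(\varepsilon^{-2}\log n)}$. Their theorem underlies the approximation scheme for graph isomorphism in \cite{AKKV}, and it has been improved for graphs of small VC dimension \cite{DGNN}. To our knowledge it has remained open whether the logarithm can be removed in general. NP-hardness cannot decide this, unless NP has quasi-polynomial algorithms. The hardness of robust graph isomorphism proved in \cite{OWWZ}, from a hypothesis on random formulas, concerns sparse graphs, any two of which differ in $o(n^2)$ pairs.

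In this paper we answer both questions in the negative, under standard complexity hypotheses, and we find the correct exponent. Two ideas carry the argument.

\medskip
\noindent{\bf Rigidity:} A coupling must use all the mass of both spaces, so it cannot express a choice by selecting one point and discarding the others. We therefore store $k$ Boolean variables in the way a cloud of $2^k$ points is matched to its counterpart, in the manner of \cite{CFI,OWWZ}. Each pair of clouds tests at most one relation between variables. A random background graph forces an optimal coupling to respect the clouds, even though couplings may split mass. With $k$ of order $\sqrt N$, a formula of size $N$ becomes a dense instance of size $2^{O(\sqrt N)}$. This trade of size for density is the birthday repetition of Aaronson, Impagliazzo and Moshkovitz \cite{AIM}, in the block form used in \cite{BPR}.

\medskip
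\noindent{\bf Spreading:} Birthday repetition by itself puts $1/\varepsilon$ in the exponent, as it does for the games studied in \cite{AIM}. To reach $1/\varepsilon^2$ we test random signed sums of $D$ constraints at a time. The average absolute value of $O(D)$ such sums measures how many of the constraints hold. This strengthens the signal by a factor $\sqrt D$ while increasing the number of variables only by a constant factor. It is a discrete form of the embedding of $\ell_2^D$ in $\ell_1^{O(D)}$ \cite{FLM}. Norm embeddings have been used to transfer hardness before, for example in \cite{RR,BGGLT}.

\medskip
Our conclusions are the following. Throughout, $q=\max(2,p)$.

(a) The distance of order $p$ can be computed to within $\varepsilon$ in time $n^{O(\varepsilon^{-q}\log n)}$ (Theorem \ref{thm:upper}). This is a small modification of the method of \cite{AFK}.

(b) Under the gap exponential time hypothesis this exponent is optimal up to a constant factor. Under the exponential time hypothesis it is nearly optimal (Theorem \ref{thm:lower}). The same holds for the theorem of \cite{AFK}.

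(c) Under the exponential time hypothesis, no polynomial time algorithm distinguishes graphs which can be matched on $99\%$ of all pairs from graphs which no coupling matches on more than $51\%$ (Theorem \ref{thm:gap}).

\medskip
Section \ref{sec:couplings} fixes the definitions. Section \ref{sec:clouds} states the hypotheses and shows how to turn constraints into graphs. The matching bounds (a) and (b) occupy Section \ref{sec:results}, and Section \ref{sec:near} proves (c). We close in Section \ref{sec:discussion} with consequences and limitations.

\section{Couplings}\label{sec:couplings}

By a \emph{data set} we mean a finite metric space $(X,d_X)$ of diameter at most $1$, together with a probability measure $\nu_X$. Distances and masses are rational, and $p\ge1$ is a fixed rational number. We write $[m]=\{1,\dots,m\}$ and $\log=\log_2$.

\begin{Definition}
A \emph{coupling} of data sets $X$ and $Y$ is a probability measure $\mu$ on $X\times Y$ with marginals $\nu_X$ and $\nu_Y$. Its \emph{distortion} is
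$$\dis_p(\mu)=\Big(\sum_{x,y,x',y'}|d_X(x,x')-d_Y(y,y')|^p\,\mu(x,y)\,\mu(x',y')\Big)^{1/p}.$$
The \emph{Gromov--Wasserstein distance} is $\GW_p(X,Y)=\min_\mu\dis_p(\mu)$.\footnote{The definition in \cite{Mem} carries an additional factor $1/2$.}
\end{Definition}

\begin{Example}\label{ex:graphs}
A graph $G$ becomes a data set if we give it the uniform measure, put adjacent vertices at distance $1/2$, and put all other pairs of distinct vertices at distance $1$. Write $G(x,x')\in\{0,1\}$ for adjacency, with $G(x,x)=0$. For a coupling $\mu$ of two $n$-vertex graphs $G,G'$ let
$$\cost(\mu)=\sum_{x,y,x',y'}\one[G(x,x')\ne G'(y,y')]\,\mu(x,y)\,\mu(x',y').$$
Let $\ed^*(G,G')$ be the least cost of a coupling, and $\ed(G,G')$ the least cost of a coupling induced by a bijection. The latter is the \emph{edit distance}, measured as a fraction of the $n^2$ ordered pairs. Whenever two adjacencies differ, the corresponding distances differ by $1/2$. Under a bijection, distances differ in no other case. Hence
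\begin{equation}\label{eq:sandwich}
\tfrac12\,\ed^*(G,G')^{1/p}\le\GW_p(G,G')\le\tfrac12\,\ed(G,G')^{1/p}.
\end{equation}
\end{Example}

\begin{Example}\label{ex:product}
Let $\rho,\rho'$ be the fractions of ordered pairs which are adjacent in $G,G'$. Every coupling costs at least $|\rho-\rho'|$. The product coupling, which ignores the graphs altogether, costs
$$\rho+\rho'-2\rho\rho'\le\tfrac12+\tfrac12(\rho-\rho')^2 .$$
So counting edges suffices to distinguish $\ed^*\le\delta$ from $\ed^*\ge\frac12+\delta$. We will see that the problem becomes hard when $\frac12+\delta$ is replaced by $\frac12-\delta$.
\end{Example}

\section{Constraints, clouds and rigidity}\label{sec:clouds}

\subsection{Definitions and hypotheses}

All algorithms may be randomized, with error probability at most $1/3$, and we use the two hypotheses in their randomized forms.

The \emph{exponential time hypothesis} (ETH) says that, for some $c>0$, satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $O(2^{cN})$. By \cite{IPZ}, this is equivalent to the version which counts variables. The \emph{gap exponential time hypothesis} (Gap-ETH) \cite{Din16,MR17} says that this remains true, for some $\gamma_0>0$, under the promise that either the formula is satisfiable or every assignment violates a fraction $\gamma_0$ of its clauses.

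\begin{Definition}
A \emph{system} $\Psi$ of size $N$ and degree $\Delta$ is a list of $N$ constraints on Boolean variables. Each constraint involves between one and three variables, and each variable occurs in between one and $\Delta$ constraints. An \emph{incidence} is a pair $(x,t)$ in which the variable $x$ occurs in the constraint $t$. We write $\viol(\Psi)$ for the least fraction of constraints violated by an assignment.

In an \emph{NAE system}, every constraint says that three literals, on distinct variables, are not all equal. In a \emph{linear system}, every constraint prescribes the sum of its variables modulo $2$.
\end{Definition}

The next proposition collects known results in the form we need.

\begin{Proposition}\label{prop:sources}
There are constants $\Delta,\gamma,c_0,b_0>0$ such that the following hold for systems of degree $\Delta$.
\begin{enumerate}
\item Under Gap-ETH, NAE systems with $\viol=0$ cannot be distinguished from those with $\viol\ge\gamma$ in time $O(2^{c_0N})$.
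\item Under ETH, they cannot be distinguished in time $O(2^{N/(\log N)^{b_0}})$.
\item Under ETH, for all fixed $\eta,\alpha>0$, linear systems with $\viol\le\eta$ cannot be distinguished from those with $\viol\ge\gamma$ in time $O(2^{N^{1-\alpha}})$.
\end{enumerate}
\end{Proposition}

\begin{proof}
We use two polynomial time reductions from a 3-CNF formula with $N_0$ clauses. That of Dinur \cite{Din07}, which builds on \cite{BS}, produces a 3-CNF formula with $N_0(\log N_0)^{O(1)}$ clauses. The output is satisfiable if the input is, and otherwise every assignment violates a constant fraction of its clauses. That of Moshkovitz and Raz \cite{MR10}, which builds on \cite{Has}, produces $N_0^{1+o(1)}$ equations modulo $2$ in three variables each. For any fixed $\eta>0$, all but a fraction $\eta$ of them can be satisfied if the input is satisfiable, and at most a fraction $\frac12+\eta$ otherwise.

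It remains to put formulas and equations in the required form, with a linear increase in size. Replace each clause $\ell_1\vee\ell_2\vee\ell_3$ by $\mathrm{NAE}(\ell_1,\ell_2,w)$ and $\mathrm{NAE}(\neg w,\ell_3,z)$, where $w$ is new for each clause and $z$ is common to all. NAE constraints are invariant under negating all variables, so we may take $z$ to be false. The two constraints can then be satisfied exactly when the clause holds.

To bound the degree we follow \cite{PY}. Give each occurrence of a variable its own copy. Join the copies by a graph of bounded degree in which every set $S$ of at most half the vertices has at least $|S|$ outgoing edges, and require equality along the edges. The equality $x=y$ is a linear equation. It is also expressed by $\mathrm{NAE}(x,\neg y,w)$ and $\mathrm{NAE}(x,\neg y,\neg w)$ with a new $w$. Setting all copies to their majority value never increases the number of violated constraints. So the least number of violations is unchanged, while the size grows by an absolute constant factor.
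\end{proof}

We will arrange the incidences of a system in a table with at most one entry per cell.

\begin{Proposition}\label{prop:layout}
Let $\Psi$ have size $N$ and degree $\Delta$, and let $k,h\ge1$ be integers. In polynomial time one can partition the variables into at most $3N/k+2\Delta+1$ \emph{blocks} of size at most $k$, and the constraints into at most $N/h+3\Delta k$ \emph{classes} of size at most $h$, so that each block and each class have at most one incidence between them.
\end{Proposition}

\begin{proof}
There are at most $3N$ variables, and each shares a constraint with at most $2\Delta$ others. Color them greedily with $2\Delta+1$ colors so that the variables of any constraint get different colors. Cut each color into blocks of size $k$ and at most one smaller block.

Say that two constraints conflict if some block contains a variable of each. A constraint conflicts with fewer than $3\Delta k$ others, so $3\Delta k$ colors suffice to separate conflicting constraints. Cut each color into classes of size $h$ and at most one smaller class.
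\end{proof}

\subsection{Rigidity}

Suppose that the vertices of $G$ are divided into $M$ \emph{clouds} of equal size, indexed by $[M]$. A \emph{transversal} is a choice, for each $u\in[M]$, of a pair $z_u=(x_u,y_u)$, where $x_u$ lies in cloud $u$ and $y_u$ is any vertex of $G'$. Given a coupling $\mu$, draw the $z_u$ independently, each from $\mu$ conditioned on $x$ lying in cloud $u$. For every function $f\ge0$ we then have
\begin{equation}\label{eq:transversal}
\int f\,d(\mu\otimes\mu)\ \ge\ \frac1{M^2}\,\E\sum_{u\ne u'}f(z_u,z_{u'}),
\end{equation}
since the right side is the part of the integral in which $x$ and $x'$ lie in different clouds.

This replaces couplings by maps, which need not be injective. Given a map $\pi:[M]\to[M]$, call a two-element set $e\subset[M]$ a \emph{moved pair} if $\pi(e)\neq e$.

\begin{Proposition}\label{prop:three}
For every $\pi$, the moved pairs can be divided into three families so that $\pi(e)$ never belongs to the family of $e$.
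\end{Proposition}

\begin{proof}
Join $e$ to $\pi(e)$ whenever both are moved pairs. Every nonempty subgraph of this graph has at most as many edges as vertices, and so has a vertex of degree at most two. The graph is therefore $3$-colorable.
\end{proof}

For permutations, the following property of random graphs is the robust self-ordering of Goldreich and Wigderson \cite{GW}.

\begin{Proposition}\label{prop:rigid}
For large $M$, a uniformly random graph $H$ on $[M]$ has the following property with probability at least $19/20$. If $\pi:[M]\to[M]$ is any map with $t$ non-fixed points, then $H(u,u')\ne H(\pi u,\pi u')$ for at least $tM/16$ ordered pairs $u\neq u'$.
\end{Proposition}

\begin{proof}
Fix $\pi$. At least $t(M-1)/2$ unordered pairs contain a non-fixed point. Each of them is moved unless $\pi$ exchanges its two elements, and this happens for at most $t/2$ pairs. So one family $I$ of Proposition \ref{prop:three} has size at least $t(M-2)/6\ge tM/8$.

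Condition on the values of $H$ outside $I$. This fixes $H(\pi(e))$ for all $e\in I$, the value being $0$ when $\pi(e)$ is a single point. The events $H(e)\ne H(\pi(e))$, for $e\in I$, are then independent and have probability $1/2$. By Hoeffding's inequality at least $tM/32$ of them occur, except with probability at most $\exp(-tM/64)$. There are at most $M^{2t}$ maps with $t$ non-fixed points, and $\sum_{t\ge1}M^{2t}\exp(-tM/64)\to0$.
\end{proof}

\subsection{From quadratic forms to graphs}

\begin{Definition}
A \emph{link system} with parameters $(m,k)$ is a set $\Lambda$ of \emph{links} $(u,i;u',i';w)$, where $u\ne u'$ lie in $[m]$, $i,i'\in[k]$ and $w=\pm1$. There is at most one link for each unordered pair $\{u,u'\}$. We set
$$B_\Lambda(a)=\sum_{(u,i;u',i';w)\in\Lambda}w\,a_{u,i}\,a_{u',i'},\qquad \val(\Lambda)=\max_{a\in\{\pm1\}^{m\times k}}B_\Lambda(a).$$
\end{Definition}

\begin{Proposition}\label{prop:encode}
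There is an absolute constant $C_1$ with the following property. Given $\Lambda$, put $M=C_1m$ and $n=M2^k$. In time polynomial in $n$ one can sample graphs $G,G'$ on $n$ vertices such that, with probability at least $19/20$,
$$\ed^*(G,G')=\ed(G,G')=\frac{|\Lambda|-\val(\Lambda)}{M^2}.$$
\end{Proposition}

\begin{proof}
Take an integer $C_1\ge96$ large enough for Proposition \ref{prop:rigid} to apply. Sample $H$, and assume it has the property stated there. Both graphs have vertex set $[M]\times\{\pm1\}^k$, the first coordinate naming the cloud. Call the first $m$ clouds \emph{active}. Their total mass is $\kappa=m/M\le1/96$. Adjacency of $(u,v)$ and $(u',v')$ is defined as follows.
\begin{itemize}
\item If $u,u'$ are not both active, it is $H(u,u')$ in both graphs.
\item If there is a link $(u,i;u',i';w)$, they are adjacent in $G$ when $v_iv'_{i'}=1$, and in $G'$ when $v_iv'_{i'}=w$.
\item If $u,u'$ are both active and have no link, they are adjacent in neither graph.
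\end{itemize}
Call a pair $z=(x,y)$ \emph{stray} if $x$ and $y$ lie in clouds with different indices. We show \textbf{(a)} that some optimal coupling has no stray mass, and \textbf{(b)} that the best such coupling is a bijection with the stated cost.

\smallskip
For (a), let $\mu$ be a coupling with stray mass $\eta$, and let $\mu_0$ be its restriction to the pairs which are not stray. Let $f(z,z')$ be the indicator in the definition of $\cost$. Let $f_H(z,z')$ be the same indicator with both adjacencies computed by applying $H$ to the cloud indices.

A random transversal defines a map $\pi$, sending $u$ to the cloud of $y_u$, with $\eta M$ non-fixed points on average. By \eqref{eq:transversal} and Proposition \ref{prop:rigid},
$$\int f_H\,d(\mu\otimes\mu)\ge\eta/16.$$
The function $f_H$ vanishes outside the set $S$ of those $(z,z')$ in which at least one member is stray. Moreover $f=f_H$ unless $x,x'$ are both active or $y,y'$ are both active. Thus, if $z$ is stray and $f\ne f_H$, then $z'$ has an active coordinate, which has probability at most $2\kappa$. The same holds with $z$ and $z'$ exchanged. Therefore $\int_Sf\ge\eta/16-4\eta\kappa$, and
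$$\cost(\mu)\ge\int f\,d(\mu_0\otimes\mu_0)+\eta/16-4\eta\kappa .$$

In each cloud, $\mu_0$ leaves the same amount of mass unused on the two sides. Couple these remainders within the cloud in any way. This extends $\mu_0$ to a coupling $\mu_1$ without stray mass, by adding total mass $\eta$. On pairs which are not stray, $f$ vanishes unless both clouds are active. Hence
$$\cost(\mu_1)\le\int f\,d(\mu_0\otimes\mu_0)+2\eta\kappa .$$
Since $6\kappa\le1/16$, we get $\cost(\mu_1)\le\cost(\mu)$. This proves (a).

\smallskip
For (b), let $\mu$ have no stray mass. For active $u$, draw $((u,v),(u,\bar v))$ from $\mu$ conditioned on cloud $u$, and put $a_{u,i}=\E[v_i\bar v_i]\in[-1,1]$. Only linked clouds contribute to the cost. For a link $(u,i;u',i';w)$ the indicator of disagreement is
$$\tfrac12\big(1-w\,v_i\bar v_i\,v'_{i'}\bar v'_{i'}\big).$$
The two pairs are drawn independently, so its mean is $\frac12(1-w\,a_{u,i}a_{u',i'})$. Each link accounts for two ordered pairs of clouds, and so
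$$\cost(\mu)=\frac{|\Lambda|-B_\Lambda(a)}{M^2}.$$
The form $B_\Lambda$ is affine in each entry of $a$, so $B_\Lambda(a)\le\val(\Lambda)$. Finally, any $a\in\{\pm1\}^{m\times k}$ is realized by the bijection which multiplies coordinate $i$ in active cloud $u$ by $a_{u,i}$ and fixes the other clouds.
\end{proof}

\section{Results}\label{sec:results}

We begin with the algorithm, since it explains why the exponent changes at $p=2$. We then build link systems with a large gap, and deduce that the algorithm is optimal.

\subsection{Approximation by sampling}

The method is the exhaustive sampling of \cite{AFK}. The one change is to measure sampling errors on the square root scale, which is needed when the distance is small.

\begin{Theorem}\label{thm:upper}
Given data sets $X,Y$ with at most $n$ points each, and $\varepsilon\in(0,1)$, one can deterministically find a coupling $\mu$ with $\dis_p(\mu)\le\GW_p(X,Y)+\varepsilon$. The time needed is $n^{O(\varepsilon^{-q}\log n)}$ times a polynomial in the length of the input.
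\end{Theorem}

\begin{proof}
Put $\delta=\varepsilon^{q/2}/8$ and $Z=X\times Y$. Round the numbers $|d_X(x,x')-d_Y(y,y')|^p$ upwards by at most $\delta^2$, to get a symmetric rational matrix $\Gamma\in[0,1]^{Z\times Z}$. Let $\mu_*$ minimize $Q(\mu)=\langle\mu,\Gamma\mu\rangle$ over couplings, and let $g=\Gamma\mu_*$. Note that $\sqrt{Q(\mu_*)}\le\GW_p^{p/2}+\delta$.

Let $s=\lceil\delta^{-2}\ln(4n^2)\rceil$. To a tuple $(z_1,\dots,z_s)\in Z^s$ associate $\hat g(z)=\frac1s\sum_l\Gamma(z,z_l)$. The relative entropy of Bernoulli distributions satisfies $\mathrm{KL}(a\|b)\ge(\sqrt a-\sqrt b)^2$. So, if the $z_l$ are drawn independently from $\mu_*$, the Chernoff--Hoeffding bound gives
$$\Pr\big[\,|\sqrt{\hat g(z)}-\sqrt{g(z)}|>\delta\,\big]\le2\exp(-s\delta^2)\le\frac1{2n^2}.$$
Hence some tuple has $|\sqrt{\hat g}-\sqrt g|\le\delta$ everywhere on $Z$.

The algorithm tries all tuples, of which there are at most $n^{2s}$. For each it chooses a rational vector $h$ with $(\sqrt{\hat g}+\delta)^2\le h\le(\sqrt{\hat g}+2\delta)^2$, and solves the linear program
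$$\text{minimize }\langle\mu,h\rangle\text{ over couplings }\mu\text{ with }\Gamma\mu\le h .$$
It returns the solution with the least value of $Q$.

For the tuple found above we have $g\le h\le(\sqrt g+3\delta)^2$. Then $\mu_*$ is feasible, and the solution $\mu$ satisfies
$$Q(\mu)\le\langle\mu,h\rangle\le\langle\mu_*,h\rangle\le\big(\sqrt{Q(\mu_*)}+3\delta\big)^2,$$
by the triangle inequality in $L^2(\mu_*)$. The output therefore has $\dis_p^{p/2}\le\GW_p^{p/2}+4\delta$. If $p\le2$, the map $t\mapsto t^{2/p}$ is $2$-Lipschitz on $[0,1]$, and the error is at most $8\delta=\varepsilon$. If $p>2$, this map is subadditive, and the error is at most $(4\delta)^{2/p}\le\varepsilon$.
\end{proof}

\subsection{Spreading}

From here to the end of the section, truth values are $\pm1$. Let $\Sigma$ be the set of the six permutations of $(1,-1,0)$. Let $\ell\in\{\pm1\}^3$, and let $\sigma$ be uniform in $\Sigma$. Then $\frac12\langle\sigma,\ell\rangle$ is zero if $\ell$ is constant, and is uniform on $\{-1,0,1\}$ otherwise. Its distribution thus depends only on whether $\ell$ satisfies an NAE constraint.

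Let $S_s$ be a sum of $s$ independent variables uniform on $\{-1,0,1\}$, and put $\psi(s)=\E|S_s|$.

\begin{Proposition}\label{prop:spread}
Let $D\ge1$ be an integer and $\delta\in(0,1)$.
\begin{enumerate}
\item For $0\le s<D$ one has $\psi(s+1)-\psi(s)\ge 2/(27\sqrt D)$.
\item Let $L=\lceil12D/\delta^2\rceil$, and let $\sigma^r_t$, for $r\in[L]$ and $t\in[D]$, be independent and uniform in $\Sigma$. For $\ell\in(\{\pm1\}^3)^D$ put
$$F(\ell)=\frac1{2L}\sum_{r=1}^L\Big|\sum_{t=1}^D\langle\sigma^r_t,\ell_t\rangle\Big|,$$
and let $s(\ell)$ be the number of nonconstant triples $\ell_t$. With probability at least $19/20$, one has $|F(\ell)-\psi(s(\ell))|\le\delta\sqrt D$ for all $\ell$.
\end{enumerate}
\end{Proposition}

\begin{proof}
A step changes the expected absolute value only when it starts from $0$, so $\psi(s+1)-\psi(s)=\frac23\Pr[S_s=0]$. The law $P_s$ of $S_s$ is symmetric. It is nonincreasing on $j\ge0$, by induction and the identity
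$$P_{s+1}(j)-P_{s+1}(j+1)=\tfrac13\big(P_s(j-1)-P_s(j+2)\big).$$
Its variance is $2s/3$, so Chebyshev's inequality gives $\Pr[|S_s|\le\sqrt D]\ge1/3$. This range contains at most $3\sqrt D$ integers. Hence $P_s(0)\ge1/(9\sqrt D)$, which proves (1).

For (2), fix $\ell$. We have $\E F(\ell)=\psi(s(\ell))$, and changing one of the $LD$ vectors $\sigma^r_t$ changes $F(\ell)$ by at most $2/L$. By the bounded differences inequality, a deviation larger than $\delta\sqrt D$ has probability at most $2\exp(-\delta^2L/2)\le2\exp(-6D)$. There are $8^D$ choices of $\ell$, and $2\cdot8^D\exp(-6D)<1/20$.
\end{proof}

In the next proposition, the constants $c,C>0$ and all implied constants depend only on $\Delta$ and $\gamma$.

\begin{Proposition}\label{prop:reduction}
Let $\Psi$ be an NAE system of size $N$ and degree $\Delta$, and let $k,D\ge1$ be integers with $k^2D\le N$. In time polynomial in $n$ one can sample graphs $G,G'$ on $n=\Theta(2^kN/k)$ vertices, and compute a number $\tau\in[0,CDk^2/N]$, such that with probability at least $9/10$,
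\begin{align*}
\viol(\Psi)=0&\ \Longrightarrow\ \ed(G,G')\le\tau,\\
\viol(\Psi)\ge\gamma&\ \Longrightarrow\ \ed^*(G,G')\ge\tau+c\sqrt D\,k^2/N .
\end{align*}
\end{Proposition}

\begin{proof}
Apply Proposition \ref{prop:layout} with $h=kD$. There are $O(N/k)$ blocks. Since $k\le N/(kD)$, the number $J$ of classes satisfies
$$\frac N{kD}\le J\le(1+3\Delta)\frac N{kD}.$$
Divide each class into $k$ \emph{groups} of at most $D$ constraints, allowing empty groups. Number the variables within each block, the groups within each class, and the constraints within each group. Sample the $\sigma^r_t$ with $\delta=\gamma/(54(1+3\Delta))$, and assume the conclusion of Proposition \ref{prop:spread}(2).

We define a link system $\Lambda$. It has one index $u$ for each block and one for each pair $(j,r)\in[J]\times[L]$. As $L=\Theta(D)$, the number of indices is $m=\Theta(N/k)$.

Consider constraint number $t$ in group $g$ of class $j$. Suppose that its literal in position $\iota\in\{1,2,3\}$ is $\zeta x$, where $\zeta=\pm1$ and $x$ is variable number $i$ of block $u$. For each $r\in[L]$ with $(\sigma_t^r)_\iota\ne0$, include the link
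$$\big(u,\,i;\ (j,r),\,g;\ \zeta\,(\sigma^r_t)_\iota\big).$$
Block $u$ and class $j$ have at most one incidence, so any two indices have at most one link. Each element of $\Sigma$ has two nonzero entries, so $|\Lambda|=2LN$.

The entries of $a$ indexed by blocks form an assignment for $\Psi$. Let $\ell^{j,g}$ be the list of triples of literal values in group $g$ of class $j$, padded to length $D$ with constant triples. Then
$$B_\Lambda(a)=\sum_{j,g,r}a_{(j,r),g}\sum_{t=1}^D\langle\sigma^r_t,\ell^{j,g}_t\rangle .$$
Each sign $a_{(j,r),g}$ occurs in just one term. Optimizing these signs gives
$$\val(\Lambda)=2L\cdot V,\qquad V=\max_{\text{assignments}}\ \sum_{j,g}F(\ell^{j,g}).$$

Let $\Phi$ be the sum, over all groups, of $\psi$ evaluated at the size of the group. This number is computable in polynomial time, and $0\le\Phi\le N$. Put $R=\gamma N/(54\sqrt D)$. Replacing each $F(\ell)$ by $\psi(s(\ell))$ changes the sum defining $V$ by at most $Jk\,\delta\sqrt D\le R$. So $V\ge\Phi-R$ if $\Psi$ is satisfiable. If every assignment violates at least $\gamma N$ constraints, Proposition \ref{prop:spread}(1) gives
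$$V\le\Phi-\frac{2\gamma N}{27\sqrt D}+R=\Phi-3R .$$

Now apply Proposition \ref{prop:encode}. It gives graphs with $\ed=\ed^*=2L(N-V)/M^2$, where $M=\Theta(N/k)$. Take
$$\tau=\frac{2L(N-\Phi+R)}{M^2}=O(Dk^2/N).$$
The two cases are separated by $4LR/M^2=\Theta(\sqrt D\,k^2/N)$. Each of the two random choices fails with probability at most $1/20$.
\end{proof}

\subsection{The exponent: an optimality theorem}

An algorithm has \emph{accuracy} $\varepsilon$ if it outputs a number within $\varepsilon$ of $\GW_p(X,Y)$.

\begin{Theorem}\label{thm:lower}
There are constants $\varepsilon_0,c_1,b>0$, depending only on $p$, such that the following hold, even when both data sets are $n$-vertex graphs.
\begin{enumerate}
\item (Sharp exponent) Under Gap-ETH, for each fixed $\varepsilon\in(0,\varepsilon_0]$, no algorithm of accuracy $\varepsilon$ runs in time $O(n^{c_1\varepsilon^{-q}\log n})$.
\item (Fixed accuracy) Under ETH, no algorithm of accuracy $\varepsilon_0$ runs in time $O(n^{\log n/(\log\log n)^b})$.
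\item (Vanishing accuracy) Under ETH, if $0<a<1/q$ and $0<a'<aq$, no algorithm of accuracy $n^{-a}$ runs in time $O(2^{n^{a'}})$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Apply Proposition \ref{prop:reduction}, and write $g=c\sqrt D\,k^2/N$. By \eqref{eq:sandwich}, the two cases give $\GW_p\le\frac12\tau^{1/p}$ and $\GW_p\ge\frac12(\tau+g)^{1/p}$. Since $\tau+g=O(Dk^2/N)$, these thresholds differ by at least
$$\frac g{2p}\,(\tau+g)^{1/p-1}=\Omega\Big(D^{1/p-1/2}\,(k^2/N)^{1/p}\Big).$$
Take $D=\lfloor N/k^2\rfloor$ if $p\le2$, and $D=1$ if $p>2$. In either case, for all $1\le k\le\sqrt N$, the difference is at least
\begin{equation}\label{eq:gap}
c_2\,(k^2/N)^{1/q},
\end{equation}
where $c_2>0$ depends only on $p,\Delta,\gamma$. An algorithm whose accuracy is a third of \eqref{eq:gap} therefore distinguishes $\viol(\Psi)=0$ from $\viol(\Psi)\ge\gamma$. Taking the median of a constant number of runs keeps the total error probability below $1/3$. It remains to choose $k$.

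Let $\varepsilon_0=c_2/6$. For fixed $\varepsilon\le\varepsilon_0$ take $k=\lceil(3\varepsilon/c_2)^{q/2}\sqrt N\,\rceil$. For large $N$ we have $k\le\sqrt N$, the quantity \eqref{eq:gap} is at least $3\varepsilon$, and $k\le\log n\le2k$. Consequently
$$\varepsilon^{-q}(\log n)^2\le C_2N,$$
with $C_2$ independent of $\varepsilon$. The reduction takes time $2^{O(\sqrt N)}$. The running time in (1) is $O(2^{c_1C_2N})$, which contradicts Proposition \ref{prop:sources}(1) when $c_1<c_0/C_2$. The running time in (2) is $2^{O(N/(\log N)^b)}$, which contradicts Proposition \ref{prop:sources}(2) when $b>b_0$.

For (3), choose $\lambda>0$ with $1/(aq)<1+\lambda<1/a'$, and take $k=\lceil\lambda\log N\rceil$. Then $n=N^{1+\lambda+o(1)}$, so the reduction takes polynomial time. Also $n^{-a}=o(N^{-1/q})$, so the accuracy suffices. Finally $n^{a'}\le N^{1-\Omega(1)}$, which contradicts Proposition \ref{prop:sources}(2).
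\end{proof}

At accuracy $n^{-a}$, Theorem \ref{thm:upper} gives time $2^{O(n^{aq}\log^2n)}$. Part (3) thus shows that ETH alone determines the power $q$.

\subsubsection{Comments on the theorem of Arora, Frieze and Kaplan}
Since $\ed^*\le\ed$, Proposition \ref{prop:reduction} separates the values of $\ed$ as well. So Theorem \ref{thm:lower} holds for the edit distance, with $q=2$. The quadratic assignment value of two graphs is
$$\max_\pi\sum_{x,x'}G(x,x')\,G'(\pi x,\pi x')=\frac{n^2}2\big(\rho+\rho'-\ed(G,G')\big),$$
where $\pi$ ranges over bijections and $\rho,\rho'$ are as in Example \ref{ex:product}. Under Gap-ETH, approximating it to within $\varepsilon n^2$ therefore takes time $n^{\Omega(\varepsilon^{-2}\log n)}$. This is the running time obtained in \cite{AFK}.

\section{Nearly isomorphic data sets}\label{sec:near}

The constant $\varepsilon_0$ above is small, and one might still hope to recognize data sets which are almost the same. We show that this too takes quasi-polynomial time. By Example \ref{ex:product}, the constant $1/2$ in the theorem cannot be increased.

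We need one more known result. A linear system defines a game for two players who cannot communicate. A uniformly random incidence $(x,t)$ is drawn. One player is told $x$ and answers with a value for it. The other is told $t$ and answers with a solution of that equation. They win if they agree on $x$. If $\viol\ge\gamma$, the first player's answers violate at least $\gamma N$ equations, and there are at most $3N$ incidences. So the players win with probability at most $1-\gamma/3$. The answers have bounded length, and the parallel repetition theorem \cite{Raz} gives a constant $\theta=\theta(\gamma)<1$ with the following property: for every $h\geq 0$, players who receive their questions for $h$ independent rounds at once win all the rounds with probability at most $\theta^h$.

\begin{Theorem}\label{thm:gap}
Assume ETH, and fix $\delta\in(0,\frac14)$ and $\alpha\in(0,1)$. No algorithm running in time $O(n^{(\log n)^{1-\alpha}})$ distinguishes pairs of $n$-vertex graphs with $\ed(G,G')\le\delta$ from pairs with $\ed^*(G,G')\ge\frac12-\delta$.
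\end{Theorem}

\begin{proof}
Let $\Psi$ be a linear system of large size $N$ and degree $\Delta$. Apply Proposition \ref{prop:layout} with $k=h=\lceil\sqrt N\rceil$, and add empty blocks and classes until there are $m=(3\Delta+4)k$ of each. The incidences then occupy distinct cells of an $m\times m$ table, whose rows are blocks and whose columns are classes. The fraction $\beta$ of occupied cells is at least $\beta_0=1/(4(3\Delta+4)^2)$. Choose an integer $r\geq 1$, depending only on $\delta$, with
$$(1-\beta_0(1-\theta))^r\le\delta/2,$$
and put $\eta=\delta/(2r)$. We will use the supposed algorithm to distinguish $\viol(\Psi)\le\eta$ from $\viol(\Psi)\ge\gamma$.

\smallskip
\noindent\emph{The graphs.} There are $M=m^{2r}$ clouds, indexed by the tuples $u=(i_1,\dots,i_r,j_1,\dots,j_r)$ of $r$ blocks and $r$ classes. A \emph{label} $v$ for $u$ consists of the following bits, for each $l\in[r]$:
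\begin{itemize}
\item a bit $v[l,x]$ for every variable $x$ of block $i_l$;
\item a bit $v[l,t,x]$ for every equation $t$ of class $j_l$ and every variable $x$ of $t$.
\end{itemize}
Let $V_u$ be the $\F_2$-vector space of labels with $\sum_xv[l,t,x]=0$ for all $l,t$. Let $W_u$ be the coset of $V_u$ in which each of these sums equals the right-hand side of $t$. We have $\dim V_u\le K:=3rk$, and we append unused free bits to make the dimension exactly $K$.

For labels $v,v'$ of $u,u'$, define $E_{uu'}(v,v')\in\F_2^r$ as follows. Its coordinate $l$ is $v[l,x]+v'[l,t,x]$ if the cell $(i_l(u),j_l(u'))$ holds the incidence $(x,t)$, and is $0$ if that cell is empty. This map is linear in the pair $(v,v')$.

Choose independent uniform bits $\xi_{uu'}=\xi_{u'u}$ for the unordered pairs of distinct clouds, and independent uniform vectors $s_{uu'}\in\F_2^r$ for the ordered pairs. The vertices of $G$ are the $(u,v)$ with $v\in V_u$. Those of $G'$ are the $(u,v)$ with $v\in W_u$. There are no edges inside a cloud. In both graphs, for $u\ne u'$, the adjacency of $(u,v)$ and $(u',v')$ is
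\begin{equation}\label{eq:adj}
\xi_{uu'}+\langle s_{uu'},E_{uu'}(v,v')\rangle+\langle s_{u'u},E_{u'u}(v',v)\rangle\pmod 2 .
\end{equation}
Each graph has $n=M2^K=2^{O(\sqrt N)}$ vertices, and is built in time polynomial in $n$.

\smallskip
\noindent\emph{The case $\viol(\Psi)\le\eta$.} Take a best assignment. For each equation choose a solution which agrees with the assignment, except in one variable when the equation is violated. These choices disagree in at most $\eta N\le\eta m^2$ cells. They define a label $a_u\in W_u$ for every $u$.

By linearity, the bijection $(u,v)\mapsto(u,v+a_u)$ preserves all adjacencies between clouds $u$ and $u'$, unless $E_{uu'}(a_u,a_{u'})$ or $E_{u'u}(a_{u'},a_u)$ is nonzero. For independent uniform $u,u'$, each of the $2r$ cells involved is uniform. Hence $\ed(G,G')\le2r\eta=\delta$.

\smallskip
\noindent\emph{The case $\viol(\Psi)\ge\gamma$.} We first prove the following.

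\smallskip
\noindent\textbf{Claim:} for any labels $a_u\in W_u$, one has $E_{uu'}(a_u,a_{u'})=0$ for at most $\delta M^2/2$ ordered pairs $(u,u')$.

\smallskip
We reduce to parallel repetition, as is done for birthday repetition in \cite{MR17}. Draw $u,u'$ independently and uniformly. Let $I$ be the set of those $l$ for which the cell $(i_l(u),j_l(u'))$ is occupied. Condition on the classes of $u$, on the blocks of $u'$, on $I$, and on the cells with $l\notin I$. The remaining cells hold independent uniform incidences $(x_l,t_l)$, $l\in I$.

Under this conditioning, $u$ is a function of the $x_l$ and $u'$ is a function of the $t_l$. So the answers $a_u[l,x_l]$ and $a_{u'}[l,t_l,\cdot\,]$ form a strategy for $|I|$ rounds of the game. It wins all of them exactly when $E_{uu'}(a_u,a_{u'})=0$. As $|I|$ is binomial with parameters $r$ and $\beta$, this event has probability at most $\E\,\theta^{|I|}=(1-\beta(1-\theta))^r\le\delta/2$. The claim follows.

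\smallskip
Now fix a transversal $(x_u,y_u)_u$, before $\xi$ and $s$ are drawn. This makes sense because the vertex sets are not random. Let $\pi(u)$ be the cloud of $y_u$. If $\pi(u)=u$, let $a_u\in W_u$ be the sum of the labels of $x_u$ and $y_u$. Otherwise choose $a_u\in W_u$ arbitrarily. For a pair $e=\{u,u'\}$ of distinct clouds let
$$Z_e=\one[G(x_u,x_{u'})\ne G'(y_u,y_{u'})].$$
We exhibit four disjoint families of pairs, within each of which the $Z_e$ are independent fair bits.

The first three are the families of moved pairs in Proposition \ref{prop:three}. Given one of them, condition on all the vectors $s$ and on the bits $\xi$ outside the family. For $e$ in the family this fixes $G'(y_u,y_{u'})$, while $G(x_u,x_{u'})$ is $\xi_e$ plus a constant.

The fourth family consists of the pairs with $\pi(u)=u$ and $\pi(u')=u'$ for which $E_{uu'}(a_u,a_{u'})$ and $E_{u'u}(a_{u'},a_u)$ are not both zero. For such a pair, \eqref{eq:adj} gives
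$$Z_e=\langle s_{uu'},E_{uu'}(a_u,a_{u'})\rangle+\langle s_{u'u},E_{u'u}(a_{u'},a_u)\rangle\pmod2 .$$
This is a nonzero linear function of random vectors which belong to $e$ alone.

A pair outside the four families either has its elements exchanged by $\pi$, or has both elements fixed and both vectors $E$ zero. There are at most $M/2$ pairs of the first kind and, by the claim, at most $\delta M^2/4$ of the second. So the families contain at least $M^2/2-M-\delta M^2/4$ pairs in all.

By Hoeffding's inequality, the sum of the $Z_e$ over one family falls more than $\delta M^2/16$ below its mean with probability at most $\exp(-\delta^2M^2/64)$. Outside these four events,
$$\frac2{M^2}\sum_eZ_e\ \ge\ \frac12-\frac1M-\frac\delta4-\frac\delta2\ \ge\ \frac12-\delta .$$
The number of transversals is $(M4^K)^M$. This is $\exp(o(M^2))$, because $K=O(\sqrt N)$ and $M\ge N$. So, with probability tending to one, the inequality holds for all transversals at once. By \eqref{eq:transversal}, $\ed^*(G,G')\ge\frac12-\delta$.

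\smallskip
The supposed algorithm would therefore distinguish the two cases in time $2^{O(N^{1-\alpha/2})}$. This contradicts Proposition \ref{prop:sources}(3).
\end{proof}

\begin{Remark}
By \eqref{eq:sandwich}, the two cases have $\GW_p\le\frac12\delta^{1/p}$ and $\GW_p\ge\frac18$. So, under ETH, there is no constant $C$ for which a polynomial time algorithm can output a number between $\GW_p$ and $C\cdot\GW_p+\frac1{10}$.
\end{Remark}

\section{Discussion}\label{sec:discussion}

We have found that exhaustive sampling is an optimal way to approximate the Gromov--Wasserstein distance on general data, up to the constant in the exponent. The lower bounds are conditional, and they have to be: if $\mathrm P=\mathrm{NP}$, the tuple in the proof of Theorem \ref{thm:upper} could be chosen in polynomial time.

Theorem \ref{thm:gap} bears on both kinds of method used in practice. Assume ETH. Any polynomial time solver which outputs a coupling will, on some pairs of graphs at edit distance at most $\delta$, return one of cost at least $\frac12-\delta$. Up to $2\delta$, that is no better than the product coupling. Any lower bound for $\ed^*$ computable in polynomial time, whether it comes from spectra, distributions of distances or a convex relaxation, will be at most $\delta$ on some pairs with $\ed^*\ge\frac12-\delta$. Entropic regularization with weight $o(1/\log n)$ does not remove the difficulty, since it changes the objective by $o(1)$.

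These are statements about the worst case. Random graphs with high correlation can be matched in polynomial time \cite{MWXY}, and graphs of bounded VC dimension admit a polynomial time scheme \cite{DGNN}. Our constructions also do not produce Euclidean point clouds. What the results show is that a guarantee for an efficient solver has to rest on some such property of the data.

\end{document}
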